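\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\def\X{\mathbb{X}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\vect{\mathbf{t}}
\def\dtv{d_{\rm TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\title{Posterior Snapshots Can Make a Reduced-Order Model Forget the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven model reduction for Bayesian inverse problems takes its snapshots from the posterior distribution, and it is expected to gain most over prior sampling when the noise is small. We show that the comparison can be reversed when the data leave part of the parameter undetermined. All posterior snapshots fit the data, so their span nearly loses the ability to represent a state that does not. As the noise level $\sigma$ tends to zero, the reduced-order model built from the posterior mean and a fixed number of posterior principal components induces an approximate posterior that converges to the \emph{prior}. For steady flow in a porous medium whose unknown permeability has order $s>1/2$, we prove that $\sigma^{-2/(2s+1)+o(1)}$ independent posterior snapshots are sufficient, and that this many are necessary however they are selected from a sample of polynomial size. Prior snapshots never require a larger exponent. When the unknown sources are located at the sensors, $\sigma^{-1/(2s)+o(1)}$ prior snapshots suffice, and this is optimal among all subspaces. For smooth media, the posterior count is thus nearly the square of the prior count.
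\end{abstract}

\noindent\textbf{Keywords:} model reduction; inverse problem; snapshot selection; small-noise limit; lower bounds

\section{Introduction and motivation}

Sampling the posterior distribution of an inverse problem governed by a partial differential equation requires many solutions of that equation. A projection-based reduced-order model lowers this cost by solving the equation in the span of a few stored solutions, called snapshots. The parameters at which the snapshots are computed are traditionally drawn from the prior distribution.

Cui, Marzouk and Willcox \cite{CMW15} proposed drawing them from the posterior instead. The posterior occupies a smaller region of the parameter space, so fewer snapshots should be needed to cover it. Their experiments support this reasoning, and they recommend the approach particularly for informative data. Both of those experiments have more sensors than parameters. Here we ask whether posterior snapshots are still the better choice when a fixed number of accurate sensors observe a parameter of much higher dimension.

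There is a simple reason for doubt. To reproduce the posterior, a reduced-order model must assign a large misfit to parameters that disagree with the data. Posterior states, however, lie in a thin slab on which the outputs are almost constant. A basis adapted to these states captures the long directions of the slab first and its normal directions last. Until the normal directions are captured, projection moves states from outside the slab into it, where they appear to fit the data. More accurate data make the slab thinner and the problem worse.

We establish three consequences of this effect as the noise level $\sigma$ tends to zero.
\begin{enumerate}
\item The affine space of fixed dimension that best approximates the posterior states in mean square yields an approximate posterior within $O(\sigma^2)$ of the prior (Theorem~\ref{thm:pod}).
\item If the undetermined part of the parameter has order $s$, in a sense defined below, then no choice of $o(\sigma^{-2/(2s+1)}/\log(1/\sigma))$ snapshots from polynomially many independent posterior samples gives an accurate model. The total variation distance between the full and approximate posteriors tends to one (Theorem~\ref{thm:lower}).
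\item For a porous-medium flow problem the exponent $2/(2s+1)$ is sharp, and prior snapshots attain it too. If the unknown sources are located at the sensors, prior snapshots attain the smaller and optimal exponent $1/(2s)$ (Theorem~\ref{thm:darcy}).
\end{enumerate}

The closest earlier observation is in \cite{CMW16}. There it is noted that the variation of the state, under either the prior or the posterior, may be dominated by parameter directions that the data do not inform. This motivates restricting the parameter to a likelihood-informed subspace \cite{Spantini} before computing snapshots. Other inference-oriented bases have been compared numerically with proper orthogonal decomposition (POD) in \cite{Scheffels,IOROM}, and the linear Gaussian construction of \cite{Scheffels} has the error bounds of \cite{Lie}. Convergence rates for reduced-basis posteriors are given in \cite{ChenSchwab}. We know of no earlier lower bound specific to posterior snapshots, and of no proof that they can be inferior to prior snapshots when both are judged on the posterior.

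Section 2 sets out the problem and the assumptions. Section 3 treats the POD of the posterior, and Section 4 proves the lower bound for selected snapshots. Section 5 determines the exponents for the flow problem and discusses what they imply for the algorithms of \cite{CMW15}. Section 6 concludes.

\section{Reduced-order models for underdetermined inverse problems}

We first define the approximate posterior and the accuracy criterion, and then say what is meant by an underdetermined problem. Throughout, $c$ and $K$ denote positive constants that may change from line to line. They do not depend on the noise level, the reduced space, or the number of snapshots. The noise level is always assumed sufficiently small.

\subsection{Posterior formulation and approximation}

Let $\X$ be a compact metric space and $\pi_0$ a prior probability measure with full support. The state $u(x)$ belongs to a real separable Hilbert space $H$ and solves $A(x)u=q(x)$. The bounded operator $A(x)$ and the vector $q(x)$ are norm-continuous in $x$, and $\langle A(x)v,v\rangle\ge c\|v\|^2$. For a closed subspace $V$ with orthogonal projector $\Pi_V$, the Galerkin approximation $u_V(x)\in V$ is defined by
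\[
\Pi_V\bigl(A(x)u_V(x)-q(x)\bigr)=0 .
\]
It satisfies C\'ea's inequality $\|u-u_V\|\le K\dist(u,V)$. A bounded linear operator $C:H\to\R^k$, with $k\ge2$, gives the full and reduced outputs $F=Cu$ and $F_V=Cu_V$.

Fix data $d\in\R^k$ and let the noise be $\mathcal N(0,\sigma^2I)$. The data misfit and the full posterior are
\[
\Phi(x)=\frac{|F(x)-d|^2}{2\sigma^2},\qquad \pi(dx)=\frac1Z e^{-\Phi(x)}\pi_0(dx).
\]
Replacing $F$ by $F_V$ defines $\Phi_V$, $Z_V$ and the approximate posterior $\pi_V$. We measure its error by $\dtv(\pi,\pi_V)=\sup_S|\pi(S)-\pi_V(S)|$. We also use the condition that the stopping rule of \cite[Section 4]{CMW15} is designed to enforce.

\begin{definition}\label{def:adequate}
Fix $\epsilon\in(0,1/3]$, and let $\vect_V=(F-F_V)/\sigma$ be the scaled output error. The space $V$ is \emph{adequate} if $\pi(\|\vect_V\|_\infty>\epsilon)\le\epsilon$.
\end{definition}

\subsection{The undetermined part of the parameter}

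Near the set of exact fits, we use the outputs as $k$ of the coordinates of the parameter.

\begin{assumption}\label{as:coord}
There are a closed ball $B$ centered at $d$ and a probability space $(W,\nu)$ such that $F^{-1}(B)$ can be identified with $W\times B$, the point $(w,y)$ having output $y$. On this set the prior is $\rho(w,y)\,\nu(dw)\,dy$ with $c\le\rho\le K$. Uniformly in $w$, the density $\rho$ is Lipschitz in $y$, and $A$ and $q$ have bounded first and second derivatives in $y$.
\end{assumption}

This holds, for example, for a smooth problem with finitely many parameters and a smooth positive prior density, when $d$ is a regular value of $F$ and $F^{-1}(d)$ is a nonempty subset of the interior of $\X$. Square brackets, as in $u_V[w,y]$, indicate these coordinates.

By coercivity, the maps $u_V$ are uniformly bounded and equicontinuous on $\X$, and their first and second derivatives in $y$ are bounded uniformly in $V$. The substitution $y=d+\sigma\xi$ shows that $c\sigma^k\le Z\le K\sigma^k$. The posterior mass outside $W\times B$ is at most $e^{-c/\sigma^2}$. On $W\times B$ the posterior has bounded density with respect to $\nu\otimes\mathcal N(d,\sigma^2I)$, and the conditional law of $\xi$ given $w$ tends to $\mathcal N(0,I)$ in total variation, uniformly in $w$.

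To count snapshots, we must also quantify how much the state varies with $w$.

\begin{assumption}[Order $s>0$]\label{as:order}
We have $W=[-1,1]^{\mathbb N}$ with the uniform measure $\nu$. There is a constant $K_0$ such that, for every sufficiently large $n$, some finite set $\mathcal I$ of coordinates has the following property. For each $y\in B$ and each fixed value of the other coordinates, the map $w_{\mathcal I}\mapsto u[w,y]$ is $K_0n^{-s-1/2}$-Lipschitz for the Euclidean norm, and its variance $\E\|u-\E u\|^2$ is at least $n^{-2s}/K_0$.
\end{assumption}

The model case is a group of $n$ parameters that move the state in orthogonal directions, each by $n^{-s-1/2}$. Section 5 verifies the assumption for a permeability field.

\section{Proper orthogonal decomposition of the posterior}

Let $\bar u$ and $\Gamma$ be the posterior mean and covariance of the state. Let $V$ be spanned by $m$ leading eigenvectors of $\Gamma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$. Among affine spaces of dimension $m$, the space $\bar u+V$ has the smallest posterior mean square distance to $u$.

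\begin{theorem}\label{thm:pod}
Suppose that Assumption~\ref{as:coord} holds. Let $\tilde u:\X\to\bar u+V$ be any measurable map with $\|\tilde u\|\le K$, such as the Galerkin approximation in this affine space. The approximate posterior $\tilde\pi$ induced by $C\tilde u$ satisfies
\[
\sup_{\X}\Bigl|\log\frac{d\tilde\pi}{d\pi_0}\Bigr|\le \frac{K\sigma^2}{\lambda_m^2}.
\]
\end{theorem}

\begin{proof}
Let $g$ be either $1$ or $\langle u,v\rangle$ with $\|v\|=1$. Up to an exponentially small term,
\[
\E_\pi[g\,(F-d)]=\frac1Z\int_W\int_B (g\rho)[w,y]\,(y-d)\,e^{-|y-d|^2/2\sigma^2}\,dy\,\nu(dw).
\]
By symmetry, subtracting $(g\rho)[w,d]$ from $(g\rho)[w,y]$ does not change the integral. The difference is at most $K|y-d|$, and therefore
\begin{equation}\label{eq:cov}
\bigl|\E_\pi[g\,(F-d)]\bigr|\le K\sigma^2 .
\end{equation}
It follows that $|C\bar u-d|\le K\sigma^2$ and that, for all $v\in H$,
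\[
|C\Gamma v|=\bigl|\E_\pi[\langle u-\bar u,v\rangle(F-d)]\bigr|\le K\sigma^2\|v\|.
\]
Every $v\in V$ equals $\Gamma v'$ with $\|v'\|\le\|v\|/\lambda_m$. Since $\lambda_m\le K$, we obtain $|C\tilde u(x)-d|\le K\sigma^2/\lambda_m$ for \emph{every} $x\in\X$. The approximate misfit thus takes values in $[0,\delta]$, where $\delta=K\sigma^2/\lambda_m^2$. The normalizing constant lies in $[e^{-\delta},1]$, and the claim follows.
\end{proof}

As $\sigma\to0$, the operator $\Gamma$ converges in norm to the covariance of $u[w,d]$ under the probability measure proportional to $\rho(w,d)\nu(dw)$. Thus $\lambda_m$ has a positive limit unless these states lie almost surely in an affine space of dimension less than $m$. Apart from that case, the approximate posterior converges to the prior. For the uncentered POD, (\ref{eq:cov}) shows in the same way that the component of $F_V$ orthogonal to $d$ is $O(\sigma^2/\lambda_m)$, where $\lambda_m$ now refers to the second-moment operator. Only one combination of the $k$ observations then survives.

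A basis built from the prior behaves differently. For any $\eta>0$, enough prior snapshots give a space $V$, independent of $\sigma$, with $\sup|F-F_V|\le\eta$. The set $\{|F_V-d|\le3\eta/2\}$ has positive prior mass, so $\pi_V(|F_V-d|>2\eta)\to0$. Hence $\pi_V$ concentrates on parameters whose true outputs are within $3\eta$ of the data.

The benchmark $\E_\pi\|\vect\|_\infty$ used in \cite{CMW15} ranks these two models in the opposite order. It stays bounded for the model that returns the prior. For the fixed space $V$ it grows like $1/\sigma$, unless $F_V[w,d]=d$ for almost every $w$.

\section{Properties of bases spanned by posterior snapshots}

We now let the dimension grow as $\sigma\to0$ and allow the snapshots to be selected. Since $k\ge2$, we can fix a unit vector $a\in\R^k$ that is orthogonal to $d$ and has at most two nonzero entries. Define the \emph{sensitivity} of $V$ by
\[
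\gamma(V)=\sup\{|a\cdot Cv| : v\in V,\ \|v\|\le1\}.
\]
The first proposition shows that a space of small sensitivity fails by both of our criteria. The second provides the linear independence needed to bound the sensitivity.

\begin{proposition}\label{prop:blind}
Suppose that Assumption~\ref{as:coord} holds. Let $V=V_\sigma$ contain a snapshot $u(x_\sigma)$ with $F(x_\sigma)\to d$, and suppose that $\gamma(V)\to0$. Then $V$ is not adequate for small $\sigma$, and $\dtv(\pi,\pi_V)\to1$.
\end{proposition}

\begin{proof}
Write $\gamma=\gamma(V)$. The derivatives of $u_V$ lie in $V$, so
\begin{equation}\label{eq:flat}
\bigl|a^{T}\partial_yF_V[w,y]\bigr|\le K\gamma .
\end{equation}
For fixed $w$, the derivative of $a\cdot\vect_V$ with respect to $\xi$ in the direction $a$ is therefore at least $1-K\gamma$. The inequality $\|\vect_V\|_\infty\le\epsilon$ implies $|a\cdot\vect_V|\le\sqrt2\,\epsilon$. On each line parallel to $a$, this confines $\xi$ to an interval of length $2\sqrt2\,\epsilon/(1-K\gamma)$. The standard normal density is less than $0.4$, so
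\[
\pi(\|\vect_V\|_\infty\le\epsilon)\le1.2\,\epsilon+o(1)<1-\epsilon .
\]
This proves the first claim.

For the second, fix $R,\ell\ge1$, and put $\eta=\ell^{-2}$ and $S=\{|F-d|\le R\sigma\}$. We have $F_V(x_\sigma)=F(x_\sigma)$. By equicontinuity, $|F_V-d|\le\eta/2$ on a ball about $x_\sigma$ whose radius is independent of $\sigma$. Compactness and full support bound the prior mass of this ball below by some $c_\eta>0$. Hence
\begin{equation}\label{eq:far}
\pi_V(|F_V-d|>\eta)\le c_\eta^{-1}e^{-3\eta^2/8\sigma^2}\to0 .
\end{equation}

Fix $w$, let $y_0$ minimize $|F_V[w,y]-d|$ over $|y-d|\le R\sigma$, and put $b=(F_V[w,y_0]-d)/\sigma$. If $\sigma|b|>\eta$, the slice of $S$ at $w$ is covered by (\ref{eq:far}). Suppose instead that $\sigma|b|\le\eta$, and let $J=\partial_yF_V[w,y_0]$. This matrix is square, so (\ref{eq:flat}) gives a unit vector $e$ with $|Je|\le K\gamma$. The set
\[
T=\{h=\tau e+h' : |\tau|\le\ell,\ h'\perp e,\ |h'|\le1,\ b\cdot Jh\le0\}
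\]
contains at least half of a centered cylinder, and so has volume at least $c\ell$. For $h\in T$, Taylor's formula gives a vector $\zeta$ with $|\zeta|\le K\sigma\ell^2$ such that
\[
\Phi_V[w,y_0+\sigma h]=\tfrac12|b|^2+b\cdot Jh+b\cdot\zeta+\tfrac12|Jh+\zeta|^2 .
\]
Here $b\cdot Jh\le0$, $|b\cdot\zeta|\le K\eta\ell^2=K$, and $|Jh|\le K\gamma\ell+K$. For small $\sigma$ the right side is at most $\frac12|b|^2+K$, with $K$ independent of $w$, $R$ and $\ell$. Consequently
\[
\int_{|y-d|\le R\sigma}e^{-\Phi_V}\rho\,dy\le K(R\sigma)^ke^{-|b|^2/2}\le\frac{KR^k}{\ell}\int_Be^{-\Phi_V}\rho\,dy .
\]
Integration over $w$ gives $\pi_V(S)\le KR^k/\ell+o(1)$. As $\ell$ is arbitrary, $\pi_V(S)\to0$. On the other hand, $\pi(S)$ tends to the standard Gaussian measure of a ball of radius $R$. Letting $R\to\infty$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:spread}
Suppose that Assumptions~\ref{as:coord} and~\ref{as:order} hold, and let $\delta_n=n^{-s}/\sqrt{32K_0}$. The following bounds hold for large $n$.
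\begin{enumerate}
\item[(i)] For every unit vector $\alpha\in\R^m$, all $y_1,\dots,y_m\in B$, and independent $w_j\sim\nu$,
\[
\Prob\Bigl(\Bigl\|\sum_j\alpha_ju[w_j,y_j]\Bigr\|\le2\delta_n\Bigr)\le e^{-cn}.
\]
\item[(ii)] If $\dim V\le n/(2K_0^3)$ and $y\in B$, then $\nu\{w:\dist(u[w,y],V)\le2\delta_n\}\le e^{-cn}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The uniform measure on a cube $[-1,1]^N$ is the image of the standard Gaussian measure under a $1$-Lipschitz map. By the Gaussian Poincar\'e and concentration inequalities \cite{Ledoux}, every $\Lambda$-Lipschitz function $f$ on the cube satisfies
\[
\var f\le\Lambda^2,\qquad \Prob(f\le\E f-\tau)\le e^{-\tau^2/2\Lambda^2}\quad(\tau>0).
\]
Condition on the coordinates outside $\mathcal I$, and let $f$ be the norm in (i) or the distance in (ii). In both cases $f$ is Lipschitz with $\Lambda=K_0n^{-s-1/2}$; in (i) this follows from the Cauchy--Schwarz inequality.

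In (i), independence gives $\E f^2\ge n^{-2s}/K_0$. In (ii), each orthonormal coordinate of $\Pi_Vu$ has variance at most $\Lambda^2$, so
\[
\E f^2\ge n^{-2s}/K_0-\Lambda^2\dim V\ge n^{-2s}/(2K_0).
\]
Thus $\E f^2\ge16\delta_n^2$ in both cases. For large $n$ we have $\var f\le7\delta_n^2$, and hence $\E f\ge3\delta_n$. Taking $\tau=\delta_n$ gives the bound $\exp(-n/(64K_0^3))$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{as:coord} and~\ref{as:order} hold. Let $x_1,\dots,x_N$ be random parameters, each of which has, conditionally on its predecessors, a density at most $M$ with respect to the prior. Put $L=\log(NM/\sigma)$, and let $m$, $N$ and $M$ depend on $\sigma$ in such a way that $\sigma(mL)^{s+1/2}\to0$.

With probability at least $1-\sigma$, \emph{every} space $V$ spanned by a nonempty set of at most $m$ snapshots $u(x_j)$ with $\Phi(x_j)\le L$ satisfies
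\[
\gamma(V)\le K\sigma(mL)^{s+1/2}.
\]
On this event none of these spaces is adequate, and $\dtv(\pi,\pi_V)\ge1-o(1)$ uniformly over them.
\end{theorem}

\begin{proof}
If $\Phi(x_j)\le L$, then $|F(x_j)-d|\le\sigma\sqrt{2L}\to0$, so $x_j\in W\times B$. Put $n=K_1mL$, with a constant $K_1$ to be chosen.

Fix an index set $\mathcal J$ with $1\le|\mathcal J|\le m$ and a unit vector $\alpha\in\R^{\mathcal J}$. Successive conditioning shows that $(x_j)_{j\in\mathcal J}$ has density at most $M^m$ with respect to the product of priors. By Assumption~\ref{as:coord} and Proposition~\ref{prop:spread}(i),
\[
\Prob\Bigl(x_j\in W\times B\text{ for all }j\in\mathcal J,\ \ \Bigl\|\sum_{j\in\mathcal J}\alpha_ju(x_j)\Bigr\|\le2\delta_n\Bigr)\le(KM)^me^{-cn}.
\]
The linear map $\alpha\mapsto\sum_j\alpha_ju(x_j)$ has norm at most $K\sqrt m$. The unit sphere has a net of mesh $\delta_n/(K\sqrt m)$ with at most $(3K\sqrt m/\delta_n)^m$ points, and there are at most $N^m$ sets $\mathcal J$. A union bound shows that, outside an event of probability at most
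\begin{equation}\label{eq:union}
\exp\bigl(m\log(KNM\sqrt m\,n^s)-cn\bigr),
\end{equation}
we have $\|\sum_{j\in\mathcal J}\alpha_ju(x_j)\|\ge\delta_n|\alpha|$ for all $\alpha$ and all such $\mathcal J$ whose points lie in $W\times B$. Since $mL\le\sigma^{-2}$ and $\log(1/\sigma)\le L$, the logarithm in (\ref{eq:union}) is at most $K(L+\log K_1)$. For large $K_1$, the probability (\ref{eq:union}) is therefore at most $e^{-L}\le\sigma$.

Outside this event, let $v=\sum_j\alpha_ju(x_j)$ belong to one of the spaces in the statement. Because $a\cdot d=0$,
\[
|a\cdot Cv|=\Bigl|\sum_j\alpha_j\,a\cdot(F(x_j)-d)\Bigr|\le\sigma\sqrt{2mL}\,|\alpha|\le\frac{\sigma\sqrt{2mL}}{\delta_n}\,\|v\| .
\]
This is the bound on $\gamma(V)$. Proposition~\ref{prop:blind} applies to any choice of one such space for each $\sigma$, which gives the remaining claims uniformly.
\end{proof}

For independent posterior samples we may take $M=1/Z\le K\sigma^{-k}$. Then $\pi(\Phi>L)\le Me^{-L}=\sigma/N$, so all the samples satisfy the misfit condition with probability at least $1-\sigma$. If $N$ is polynomial in $1/\sigma$, every selection of
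\begin{equation}\label{eq:count}
m=o\Bigl(\frac{\sigma^{-2/(2s+1)}}{\log(1/\sigma)}\Bigr)
\end{equation}
snapshots fails. This includes selection by an error threshold, greedy selection, and exhaustive search.

The proofs use the Galerkin method only through the facts that $u_V$ takes values in $V$, reproduces the snapshots, and has the uniform regularity listed after Assumption~\ref{as:coord}. They apply unchanged to nonlinear equations and other projection schemes with these properties.

\section{Application to flow in a porous medium}

We now show that the exponent in (\ref{eq:count}) is sharp for a steady flow problem, and compare it with the exponent for prior snapshots.

\subsection{Problem setup}

Let $D=(0,1)^2$ and $H=H_0^1(D)$, with inner product $\int\nabla u\cdot\nabla v$. The pressure head solves $-\nabla\cdot(\kappa\nabla u)=f$, and the sensors are $(Cv)_i=\int g_iv$ for linearly independent $g_i\in L^\infty(D)$. Fix a nonzero $\psi\in C_c^\infty(D)$ with $0\le\psi\le1$. For each dyadic square $Q\subseteq D$, of area $|Q|$, let $\psi_Q$ be the translated and dilated copy of $\psi$ on $Q$. The permeability and the source are
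\[
\kappa=1+\sum_{i=1}^kr_i\varphi_i+\theta\sum_Qw_Q|Q|^s\psi_Q,\qquad f=f_0+\sum_{i=1}^kr_if_i .
\]
Here $s>1/2$, $\theta>0$, the $\varphi_i$ are Lipschitz, the $f_i$ are bounded, and $\sum_i\|\varphi_i\|_\infty+\theta/(1-4^{-s})<1$. The parameter is $x=(w,r)$, and under the prior its coordinates are independent and uniform on $[-1,1]$. We assume that the outputs determine $r$ once $w$ is given.

\begin{assumption}\label{as:darcy}
We have $|F(w,r)-F(w,r')|\ge c|r-r'|$ for all $w,r,r'$. There is a closed ball $B$ centered at $d$, with $0\notin B$, that lies in $F(w,(-1,1)^k)$ for every $w$.
\end{assumption}

Two cases are of particular interest.

\emph{Known source.} Take $f=1$, so that only the permeability is inferred. At $x=0$ we have $\partial F_j/\partial r_i=-\int\varphi_i\nabla u\cdot\nabla z_j$, where $z_j\in H$ solves $-\Delta z_j=g_j$. The functions $\nabla u\cdot\nabla z_j$ are linearly independent. Indeed, any combination $z$ of the $z_j$ is bounded, and $\nabla u\cdot\nabla z=0$ implies $\int z^2=\int\nabla u\cdot\nabla(z^2)=0$. We can therefore choose smooth $\varphi_i$ for which this Jacobian is invertible. Scaling them down makes $F(0,\cdot)$ bi-Lipschitz. Assumption~\ref{as:darcy} then holds for any nonzero $d\in F(0,(-1,1)^k)$ when $\theta$ is small.

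\emph{Monitored wells.} Take $\varphi_i=0$, $f_0=0$ and $f_i=g_i$. The head is then measured at $k$ wells, and both their pumping rates $r$ and the permeability are unknown. In this case $F=CA(w)^{-1}C^*r$, and the matrix $CA(w)^{-1}C^*$ is uniformly positive definite. Assumption~\ref{as:darcy} holds for every sufficiently small $d\ne0$.

\begin{proposition}\label{prop:verify}
Assumption~\ref{as:darcy} implies Assumptions~\ref{as:coord} and~\ref{as:order}.
\end{proposition}

\begin{proof}
The equation $F(w,r)=y$ defines $r=r(w,y)$ for $y\in B$. The derivatives of $F$ in $r$ of each order are uniformly bounded, and $\partial_rF$ is uniformly invertible. The inverse function theorem gives Assumption~\ref{as:coord}, with $\rho=2^{-k}|\det\partial_rF|^{-1}$.

Since $s>1/2$, the permeabilities are uniformly Lipschitz. Extend $\kappa$ evenly, and $u$ and $f$ oddly, across the sides of $D$. Interior gradient estimates \cite[Chapter 8]{GT} then bound $\nabla u$ in $C^{1/2}(\overline D)$, uniformly in $x$.

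It suffices to verify Assumption~\ref{as:order} when $n$ is a power of $4$. Let $\mathcal I$ consist of the $n$ squares of area $1/n$, and let $h=w-w'$ be supported on $\mathcal I$. Write $r=r(w,y)$, $r'=r(w',y)$, and
\[
u=u(w,r),\qquad u'=u(w',r'),\qquad u''=u(w',r).
\]
Subtracting the equations for $u$ and $u''$ gives
\[
\|u-u''\|\le Kn^{-s}\Bigl\|\sum_Qh_Q\psi_Q\nabla u\Bigr\|_{L^2}\le Kn^{-s-1/2}|h| .
\]
Since $Cu'=Cu$, we have $c|r-r'|\le|Cu'-Cu''|\le K\|u-u''\|$. Also $\|u'-u''\|\le K|r-r'|$. This proves the Lipschitz bound. As $|h|\le2\sqrt n$, it also gives $|r-r'|\le Kn^{-s}$.

For the variance, subtract the equations for $u$ and $u'$. For every $v\in H$,
\begin{equation}\label{eq:diff}
\theta n^{-s}\sum_Qh_Q\!\int\psi_Q\nabla u\cdot\nabla v=\int\kappa(w',r')\nabla(u'-u)\cdot\nabla v+\sum_i(r_i-r_i')\!\int(f_iv-\varphi_i\nabla u\cdot\nabla v).
\end{equation}
Choose $\chi\in C_c^\infty(D)$ equal to one on the support of $\psi$. Take $v=\sum_Qh_Q\chi_Q\,(u-u_Q)$, where $\chi_Q$ is the copy of $\chi$ on $Q$ and $u_Q$ is the value of $u$ at the center of $Q$. Then $|\nabla v|\le K$, $|v|\le Kn^{-1/2}$, and $\int_Q\nabla v=0$ for each $Q\in\mathcal I$. The oscillation of $\varphi_i\nabla u$ on $Q$ is $O(n^{-1/4})$, so the last sum in (\ref{eq:diff}) is $O(n^{-s-1/4})$. Hence
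\[
\|u-u'\|\ge cn^{-s}\Bigl(\sum_Qh_Q^2\int\psi_Q|\nabla u|^2-Kn^{-1/4}\Bigr).
\]
Now average over $w'_{\mathcal I}$, on which $u$ does not depend. We have $\E h_Q^2\ge1/3$ and
\[
\sum_{Q\in\mathcal I}\int\psi_Q|\nabla u|^2=\|u\|^2\int\psi+O(n^{-1/4}),\qquad \|u\|\ge|y|/\|C\|\ge c .
\]
Thus $\E\|u-u'\|\ge cn^{-s}$ for large $n$. The variance equals $\frac12\E\|u-u'\|^2$, with $w_{\mathcal I}$ and $w'_{\mathcal I}$ independent, and is therefore at least $cn^{-2s}$.
\end{proof}

\subsection{Approximation by random snapshots}

The upper bounds rest on two lemmas. The first adapts the weighted Taylor estimate of Bachmayr, Cohen and Migliorati \cite{BCM} to Galerkin residuals. We write $\beta$ for finitely supported multi-indices and $e_j$ for coordinate vectors.

\begin{lemma}\label{lem:taylor}
Let $1/2<t<s$.
\begin{enumerate}
\item[(i)] Let $z_V(x)$ be the Galerkin solution of $A(x)z=g$ in a closed subspace $V$. Then $g-A(x)z_V(x)=\sum_\beta b_\beta x^\beta$, with $b_\beta\perp V$ and $\sum_\beta\|b_\beta\|\le K\|g\|$.
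\item[(ii)] For every probability measure $\mu$ on $\X$, the $j$th eigenvalue of $\Gamma_\mu=\int u\otimes u\,d\mu$ is at most $Kj^{-2t-1}$, with $K$ independent of $\mu$.
\item[(iii)] For every bounded linear map $T$ from $H$ to a Hilbert space, every $w$, and every integer $\ell\ge1$,
\[
\sup_r\|Tu(w,r)\|^2\le K\ell^{2k}\Bigl(\int_{[-1,1]^k}\|Tu(w,r)\|^2\,dr+\|T\|^2e^{-c\ell}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\kappa=1+\sum_jx_j\kappa_j$ and, correspondingly, $A(x)=I+\sum_jx_jA_j$. Choose $t'\in(t,s)$. Give each $r_i$ the weight $\omega_j=1+\eta$, and each $w_Q$ the weight $\omega_j=1+\eta|Q|^{-t'}$. For small $\eta>0$ we have $\sum_j\omega_j|\kappa_j|\le\tau$ on $D$ for some $\tau<1$. Moreover $\sum_j\omega_j^{-1/t}<\infty$, so
\begin{equation}\label{eq:weights}
\sum_\beta\omega^{-\beta/t}=\prod_j\bigl(1-\omega_j^{-1/t}\bigr)^{-1}<\infty .
\end{equation}

(i) Define $G_0=g$, $\ Y_\beta=\Pi_VG_\beta$, and $G_\beta=-\sum_{j:\beta_j>0}\omega_jA_jY_{\beta-e_j}$ for $\beta\neq0$. The pointwise Cauchy--Schwarz inequality gives
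\[
\|G_\beta\|^2\le\tau\sum_{j:\beta_j>0}\int\omega_j|\kappa_j|\,|\nabla Y_{\beta-e_j}|^2 .
\]
Hence $\sum_{|\beta|=l+1}\|G_\beta\|^2\le\tau^2\sum_{|\beta|=l}\|G_\beta\|^2$, and $\sum_\beta\|G_\beta\|^2\le K\|g\|^2$. Since $1/t<2$, (\ref{eq:weights}) gives $\sum_\beta\omega^{-\beta}\|G_\beta\|\le K\|g\|$. Put $z(x)=\sum_\beta\omega^{-\beta}Y_\beta x^\beta$. The recursion yields
\[
g-A(x)z(x)=\sum_\beta\omega^{-\beta}(G_\beta-Y_\beta)\,x^\beta ,
\]
first for finitely supported $x$ and then for all $x$ by continuity. The coefficients on the right are orthogonal to $V$. Thus $z=z_V$, and (i) follows.

(ii) Applying this construction with $V=H$ to each source term gives $u(x)=\sum_\beta\omega^{-\beta}U_\beta x^\beta$ with $\sum_\beta\|U_\beta\|^2\le K$. By (\ref{eq:weights}) and the Cauchy--Schwarz inequality,
\[
\langle v,u(x)\rangle^2\le K\langle v,\mathcal Ev\rangle,\qquad\text{where}\quad\mathcal E=\sum_\beta\omega^{-(2-1/t)\beta}\,U_\beta\otimes U_\beta .
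\]
The $j$th largest of the numbers $\omega^{-\beta}$ is at most $Kj^{-t}$. The eigenvalues of $\mathcal E$ beyond the $j$th therefore sum to at most $Kj^{1-2t}$, and by monotonicity the $j$th is at most $Kj^{-2t}$. So every $u(x)$ lies within $Kj^{-t}$ of the span of the first $j$ eigenvectors of $\mathcal E$. The eigenvalues of $\Gamma_\mu$ beyond the $j$th then sum to at most $Kj^{-2t}$, and monotonicity gives (ii).

(iii) By (\ref{eq:weights}), the terms of the series for $u$ of degree greater than $\ell$ in $r$ have total norm at most $Ke^{-c\ell}$. The remaining terms form a polynomial in $r$. Expansion in Legendre polynomials shows that the squared supremum norm of a Hilbert-valued polynomial of degree at most $\ell$ is at most $(\ell+1)^{2k}$ times its mean square on $[-1,1]^k$. These two facts give (iii).
\end{proof}

The second lemma combines iterative outlier removal, in the manner of Dunagan and Vempala \cite{DV}, with a use of matrix concentration familiar from random sampling in Hilbert spaces \cite{Bach}. We need the following result of Rudelson and Vershynin \cite[Theorem 3.1]{RV}. If $Y_1,\dots,Y_m$ are independent copies of a vector with $\|Y\|\le R$ and $\|\E\,Y\otimes Y\|\le1$, then
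\begin{equation}\label{eq:RV}
\E\Bigl\|\frac1m\sum_jY_j\otimes Y_j-\E\,Y\otimes Y\Bigr\|\le KR\sqrt{\frac{\log m}{m}}
\end{equation}
whenever the right side is less than one. The constant is absolute, so the bound extends to $H$ by finite-rank projection.

\begin{lemma}\label{lem:sample}
Suppose that Assumption~\ref{as:darcy} holds, and let $1/2<t<s$. Draw $m$ independent snapshots from $\mu$, where $\mu=\pi$ or $\mu=\pi_0$. As $m\to\infty$, uniformly in small $\sigma$, there are deterministic sets $G\subseteq\X$ with $\pi(G)\to1$ for which the following holds with probability tending to one. Every closed subspace $V$ containing the snapshots satisfies
\begin{equation}\label{eq:weak}
\int_G\langle v,u\rangle^2\,d\pi\le m^{-2t-1}\|v\|^2\qquad\text{for all }v\perp V .
\end{equation}
If $\mu=\pi_0$, it also satisfies
\begin{equation}\label{eq:strong}
\int_G\,\sup_{r'}\dist(u(w,r'),V)^2\,\pi(dw,dr)\le m^{-2t}.
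\end{equation}
\end{lemma}

\begin{proof}
Choose $t<t_1<t_2<s$ and put $\lambda=m^{-2t_1-1}$. By Lemma~\ref{lem:taylor}(ii),
\[
\log\det(I+\Gamma_\mu/\lambda)\le K\lambda^{-1/(2t_2+1)}=Km^{1-2\eta}
\]
for some $\eta>0$. Let $S(x)=u(x)\otimes u(x)$ if $\mu=\pi$, and let $S(x)$ be the average of this operator over $r$ if $\mu=\pi_0$. Starting from $G_0=\X$, define
\[
\Gamma_i=\int_{G_i}S\,d\mu,\qquad G_{i+1}=\bigl\{x\in G_i:\tr[(\Gamma_i+\lambda I)^{-1}S(x)]\le m^{1-\eta}\bigr\}.
\]
Concavity of $\log\det$ gives
\[
\log\det(I+\Gamma_i/\lambda)-\log\det(I+\Gamma_{i+1}/\lambda)\ge\tr[(\Gamma_i+\lambda I)^{-1}(\Gamma_i-\Gamma_{i+1})]\ge m^{1-\eta}\mu(G_i\setminus G_{i+1}).
\]
Summing over $i$, we find that $G=\bigcap_iG_i$ has $\mu(\X\setminus G)\le Km^{-\eta}$. If $\mu=\pi_0$, membership in $G$ depends only on $w$. In both cases, therefore, $\Gamma_i$ converges in norm to $\Gamma_\infty=\int_Gu\otimes u\,d\mu$. With $P=(\Gamma_\infty+\lambda I)^{-1/2}$, we obtain $\tr[PS(x)P]\le m^{1-\eta}$ on $G$.

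It follows that $Y=\mathbf 1_G\,Pu$ satisfies $\|Y\|^2\le Km^{1-\eta}\log^{4k}m$. This is immediate if $\mu=\pi$, and it follows from Lemma~\ref{lem:taylor}(iii) with $\ell=\lceil\log^2m\rceil$ if $\mu=\pi_0$. By (\ref{eq:RV}), with probability tending to one the empirical second moment of $Y$ is within $1/2$ of $P\Gamma_\infty P$. If $v\perp V$, then $P^{-1}v$ is orthogonal to every sampled $Y_j$. Hence $\langle v,\Gamma_\infty v\rangle\le\frac12\langle v,(\Gamma_\infty+\lambda I)v\rangle$, that is,
\begin{equation}\label{eq:mu}
\int_G\langle v,u\rangle^2\,d\mu\le\lambda\|v\|^2 .
\end{equation}
This proves the lemma for $\mu=\pi$.

Let $\mu=\pi_0$. By (\ref{eq:mu}) and Lemma~\ref{lem:taylor}(ii), the $j$th eigenvalue of the compression of $\Gamma_\infty$ to $V^\perp$ is at most $\min(\lambda,Kj^{-2t_2-1})$. Taking the trace gives $\int_G\dist(u,V)^2d\pi_0\le Km^{-2t_1}$. By Assumption~\ref{as:darcy}, $\int e^{-\Phi(w,r)}dr\le K\sigma^k$, so the $w$-marginal of $\pi$ has density at most $K$ with respect to $\nu$. In particular $\pi(G)\to1$. Finally, apply Lemma~\ref{lem:taylor}(iii), with the same $\ell$, to $T=\langle v,\cdot\rangle$ and $T=I-\Pi_V$, and integrate over the values of $w$ in $G$. This gives (\ref{eq:weak}) and (\ref{eq:strong}), because $t_1>t$ absorbs the constants and logarithms.
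\end{proof}

\subsection{Comparison of posterior and prior snapshots}

\begin{theorem}\label{thm:darcy}
Suppose that Assumption~\ref{as:darcy} holds, and let $m=\lceil\sigma^{-p}\rceil$ with $p>0$. Each of the following statements holds with probability tending to one as $\sigma\to0$.
\begin{enumerate}
\item[(i)] If $p<2/(2s+1)$, no space spanned by $m$ snapshots selected from polynomially many independent posterior samples is adequate, and $\dtv(\pi,\pi_V)\ge1-o(1)$ for all such spaces.
\item[(ii)] If $p>2/(2s+1)$, the span of $m$ independent posterior snapshots is adequate, and so is the span of $m$ independent prior snapshots.
\item[(iii)] For monitored wells, the span of $m$ independent prior snapshots is adequate if $p>1/(2s)$. If $p<1/(2s)$, no subspace of $H$ of dimension at most $m$ is adequate.
\end{enumerate}
For the adequate prior spaces in (ii) and (iii), we also have $\dtv(\pi,\pi_V)\to0$ in probability. All the positive statements remain true when the space is enlarged.
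\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:verify}, Theorem~\ref{thm:lower} and (\ref{eq:count}).

For (ii), choose $t\in(1/2,s)$ with $p(t+1/2)>1$. Let $z_V(x)$ be the Galerkin solution of $A(x)z=C^*e_i$. Since $A$ is symmetric, $\langle Az_V,u\rangle=\langle z_V,q\rangle=\langle Az_V,u_V\rangle=(F_V)_i$. By Lemma~\ref{lem:taylor}(i),
\[
(F-F_V)_i=\langle C^*e_i-Az_V,u\rangle=\sum_\beta x^\beta\langle b_\beta,u\rangle ,\qquad b_\beta\perp V,\quad\sum_\beta\|b_\beta\|\le K.
\]
Minkowski's inequality and (\ref{eq:weak}) give $\|F-F_V\|_{L^2(G,\pi)}\le Km^{-t-1/2}=o(\sigma)$. Since $\pi(G)\to1$, the scaled error tends to zero in posterior probability, and $V$ is adequate.

For monitored wells, the adjoint state $z_i=A(w)^{-1}C^*e_i$ is itself the solution $u(w,e_i)$. Galerkin orthogonality and C\'ea's inequality give the usual product bound \cite{PR},
\[
|(F-F_V)_i|=|\langle A(u-u_V),z_i-\Pi_Vz_i\rangle|\le K\sup_{r'}\dist(u(w,r'),V)^2 .
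\]
If $p>1/(2s)$, choose $t\in(1/2,s)$ with $2pt>1$. Then (\ref{eq:strong}) gives $\|F-F_V\|_{L^1(G,\pi)}=o(\sigma)$, and again $\vect_V\to0$ in posterior probability.

Conversely, $q=C^*r$, so every space $V$ satisfies
\[
r\cdot(F-F_V)=\langle A(u-u_V),u-u_V\rangle\ge c\,\dist(u,V)^2 .
\]
Thus $\|\vect_V\|_\infty\le\epsilon$ requires $\dist(u,V)^2\le K\sigma$. If $p<1/(2s)$ and $n=2K_0^3m$, then $\delta_n^2/\sigma\to\infty$. For $\dim V\le m$, Proposition~\ref{prop:spread}(ii) gives $\pi(\|\vect_V\|_\infty\le\epsilon)\le Ke^{-cn}+e^{-c/\sigma^2}\to0$. This proves (iii).

It remains to bound the total variation distance for the adequate prior spaces. Prior samples become dense in $\X$, so C\'ea's inequality gives $\sup|F-F_V|\to0$ in probability. The second derivatives in $r$ are uniformly bounded, and hence $\sup|\partial_rF-\partial_rF_V|\to0$ as well. By Assumption~\ref{as:darcy} and convexity of the cube, the maps $F_V(w,\cdot)$ are then injective. Where $|F_V-d|\le\sqrt\sigma$, we have $F=d+o(1)$ and $2^{-k}|\det\partial_rF_V|^{-1}=\rho(w,d)+o(1)$, uniformly. The rest of $\X$ contributes at most $e^{-1/(2\sigma)}$ to $Z_V$. The change of variables $y=F_V(w,r)$ therefore gives
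\[
Z_V\le(1+o(1))\int_W\rho(w,d)\,\nu(dw)\int_{\R^k}e^{-|y-d|^2/2\sigma^2}dy=(1+o(1))Z .
\]
Also $\Phi_V-\Phi=\frac12|\vect_V|^2-\xi\cdot\vect_V$, with $\xi=(F-d)/\sigma$, tends to zero in posterior probability. Consequently
\[
1-\dtv(\pi,\pi_V)\ge\min(1,Z/Z_V)\ \E_\pi\min\bigl(1,e^{\Phi-\Phi_V}\bigr)\to1 .
\]
Each of these upper bounds used only the fact that $V$ contains the snapshots.
\end{proof}

For monitored wells, the posterior exponent exceeds the prior exponent by the factor $4s/(2s+1)$. This factor is greater than one for every $s>1/2$ and tends to two as $s\to\infty$. At $s=2$, for example, the counts are $\sigma^{-2/5+o(1)}$ and $\sigma^{-1/4+o(1)}$. Prior snapshots contain accurate approximations of the adjoint states, which makes the output error quadratic in the state error. Posterior snapshots lose this advantage, because the data tie the pumping rates to the permeability.

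\subsection{Remarks on the data-driven algorithms}

The results do not conflict with the experiments of \cite{CMW15}, where Assumption~\ref{as:coord} cannot hold because there are more sensors than parameters. The exponents also concern a parameter with infinitely many coordinates, whereas Theorem~\ref{thm:pod} applies in finite dimensions too.

Theorem~\ref{thm:lower} covers the enrichment rule of \cite{CMW15} when it is fed independent posterior samples, which is the idealization of decorrelated chain states. It does not cover every run of the Markov chain algorithms. Snapshots retained from burn-in can violate the misfit condition, and nearby chain states can violate the density condition. Some such conditions are needed. For monitored wells, $k$ states with the same permeability and linearly independent pumping rates span a space whose sensitivity is bounded below, however well they fit the data.

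The last statement of Theorem~\ref{thm:darcy} gives a simple safeguard for the flow problem: add an independent prior snapshot with each posterior snapshot. This at most doubles the dimension. The enlarged space approximates the posterior states at least as well as before, and it has all the guarantees of its prior part.

\section{Conclusion}

We have shown that posterior concentration can work against a projection-based reduced-order model. In an underdetermined problem, the state directions that the data constrain most tightly are nearly absent from the posterior snapshots, yet the likelihood depends on precisely these directions. The centered posterior POD of fixed dimension therefore returns the prior in the small-noise limit.

For steady flow in a porous medium of order $s$, independent posterior snapshots require the exponent $2/(2s+1)$, whatever the rule used to select them. Prior snapshots always attain this exponent, and for monitored wells they attain the optimal exponent $1/(2s)$. These results support including, in a basis intended for inference, some states that disagree with the data.

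\end{document}
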